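# Dimension-Free Gaps, Rapid Mixing, and Concentration for Frustrated Open Qubit Systems with Couplings of Small Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a counterpart, for open quantum spin systems, of the spectral condition for Ising models. Consider a Lindblad evolution of $n$ qubits with a two-body Hamiltonian, fields of any size, and jump operators linear in the Pauli matrices. Suppose that each qubit alone relaxes at rate at least $\kappa$. For independent noise, our hypothesis is $\delta:=\kappa-16\|J\|_{\rm op}>0$, where $J$ is the *signed* coupling matrix. A similar operator-norm hypothesis covers correlated noise. We assume no locality, absolute summability, commutativity, unitality or detailed balance. First, we show that the steady state is unique, the spectral gap is at least $\delta$, and the trace-distance mixing time is $O(\delta^{-1}\ln^2 n)$. The initial state is forgotten equally fast under time-dependent control obeying the same bounds. Second, we prove dimension-free covariance and exponential concentration bounds and a mean-field error bound, uniformly in time from product states, together with a Lipschitz law for the magnetization. Third, if the noise matrix is bounded below and the couplings satisfy a stronger explicit bound, the mixing time is $O(\ln n)$. When the relaxation rates are also bounded above, worst-case mixing exhibits cutoff with a bounded window. The constant 16 cannot be lowered below 2 in our relaxation bound. The gap and rapid mixing results cover the quantum Sherrington–Kirkpatrick model with spontaneous emission at a small coupling strength independent of $n$.

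**Keywords:** Lindblad dynamics, frustrated spin glasses, spectral condition, rapid mixing, cutoff, non-unital noise, nonequilibrium steady state.
**MSC 2020:** 82C10, 81S22, 82C22, 82C44, 60E15.

## 1 Introduction

Write $\sigma_p=\sigma_j^a$, with $p=(j,a)\in[n]\times\{1,2,3\}$, for the Pauli matrices of $n$ qubits. We study the Heisenberg-picture generator

$$L X=i[H,X]+\sum_{p,q}C_{pq}\Big(\sigma_pX\sigma_q-\tfrac12\{\sigma_p\sigma_q,X\}\Big),\qquad H=\tfrac12\sum_{p,q}J_{pq}\sigma_p\sigma_q+\sum_ph_p\sigma_p. \tag{1}$$

Here $h\in\mathbb R^{3n}$, the matrix $J$ is real symmetric with zero $3\times3$ diagonal blocks, and $C\succeq0$ is Hermitian. This class contains the driven Ising and Heisenberg models with decay, dephasing and collective emission.

For classical Ising models, Dobrushin's criterion [2] bounds the absolute row sums of the coupling matrix. Bauerschmidt and Bodineau [3] and Eldan, Koehler and Zeitouni [4] showed that it is enough to bound the spectral span $\Delta_\lambda(J)=\lambda_{\max}(J)-\lambda_{\min}(J)$. For dense frustrated couplings this gains a factor of order $\sqrt n$. Wang [5] recently went further by a Bakry–Émery argument. Our starting point is Eriksson's paper [1], which obtains concentration, a spectral gap, a mean-field error bound and a magnetization Lipschitz law from one Hubbard–Stratonovich decomposition. We ask whether these conclusions hold for (1), which in general has no Gibbs measure to decompose.

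The general rapid-mixing criteria for interacting quantum spins that we know of rely on locality or on the absolute strengths of the interactions at a site. They go back to the oscillator norm of Majewski and Zegarliński [6]. See [7, 8, 9] for Gibbs samplers and [10] for perturbations of rapidly mixing generators. Unital noise can be treated by entropy production, whatever the Hamiltonian [11]. Non-unital noise such as spontaneous emission is different, because strong interactions can exploit it to correct errors [12]. Quantum cutoff has been studied for product channels [13] and free fermions [14].

Our method is to differentiate an observable in every subset of the qubits at once. The resulting array evolves under $L$ plus an explicit operator on an auxiliary space. The large local fields contribute only to the anti-Hermitian part of this operator. The rest of the interaction is bounded by a multiple of $\|J\|_{\rm op}$ times the number of derivatives, while the noise damps each derivative at rate $\kappa$. This yields three theorems, with parameters defined in (2) and (3) below.

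1. *Gap floor and rapid mixing (Theorem 3.1).* If $\delta>0$, the gap is at least $\delta$, and any two initial states are within trace distance $\exp(\frac12\ln^2(26n)-\delta t)$ at time $t$.

2. *Concentration, mean-field accuracy and stability (Theorem 4.1).* If $\delta>0$, the spin covariance is at most $5\kappa/\delta$ in the steady state and along evolutions from product states. We also obtain exponential tails and time-uniform error bounds.

3. *Logarithmic mixing and cutoff (Theorem 5.1).* If $C\succeq\gamma I\succ0$ and $\delta>\Lambda^2/(2\gamma)$, the mixing time is $O(\ln n)$ and the mixing window is bounded. Cutoff follows when the relaxation rates stay bounded.

### Notation and Preliminaries

Let $c_j$ be the $j$-th diagonal block of $C$, and let $C^\circ$ be $C$ with these blocks set to zero. Let $L_j$ be the one-qubit generator defined by $h_j$ and $c_j$. The Pauli relations give $L_j\sigma_j^d=\sum_c(A_j)_{cd}\sigma_j^c+\text{const}$, where $A_j$ is real and

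$$R_j:=-\tfrac12(A_j+A_j^\top)=2\big(\operatorname{tr}(c_j)I_3-\operatorname{Re}c_j\big). \tag{2}$$

Throughout, $\kappa>0$ satisfies $R_j\succeq\kappa I_3$ for all $j$. This condition does not involve $h$. For spontaneous emission at rate $\nu$, one has $R_j=\operatorname{diag}(\nu/2,\nu/2,\nu)$. With entrywise real and imaginary parts, set

$$T:=J+\operatorname{Im}C^\circ,\quad B:=\operatorname{Re}C^\circ,\quad \Lambda:=16\|T\|_{\rm op}+10\|B\|_{\rm op},\quad \delta:=\kappa-\Lambda. \tag{3}$$

For independent noise, $C^\circ=0$ and $\Lambda=16\|J\|_{\rm op}\le16\Delta_\lambda(J)$.

The maps $P_t=e^{tL}$ are unital and completely positive. A state $\rho$ evolves by $\rho_t(X)=\rho(P_tX)$, and its magnetization is $m_t=(\rho_t(\sigma_p))_p$. We write $|X|^2=X^\dagger X$, $\|X\|$ for the operator norm, and $\tau$ for the normalized trace. Put

$$K_pX=\tfrac12[\sigma_p,X],\qquad M_pX=\tfrac12\{\sigma_p,X\}.$$

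Left and right multiplication by $\sigma_p$ are $M_p+K_p$ and $M_p-K_p$. Substituting in (1) gives

$$L=\sum_jL_j+2i\sum_{p,q}T_{pq}K_pM_q-2\sum_{p,q}B_{pq}K_pK_q. \tag{4}$$

Only pairs $p,q$ on different qubits occur. The carré du champ is

$$\Gamma(X):=\tfrac12\big(L|X|^2-(LX)^\dagger X-X^\dagger LX\big)=2\sum_{p,q}C_{pq}(K_pX)^\dagger K_qX\succeq0. \tag{5}$$

For each $j$, expand $X=X_0+\sum_a\sigma_j^a\,\partial_j^aX$ with coefficients acting trivially on qubit $j$. Thus $\partial_j^aX$ is the normalized partial trace of $\sigma_j^aX$, and $\|\partial_j^aX\|\le\|X\|$. For $\alpha\in\{0,1,2,3\}^n$, let $|\alpha|$ be the number of nonzero entries and let $\partial^\alpha=\prod_{\alpha_j\ne0}\partial_j^{\alpha_j}$. Define the positive semidefinite operators

$$|\nabla X|^2=\sum_p|\partial_pX|^2,\qquad |\nabla X|_R^2=\sum_{j,a,b}(R_j)_{ab}(\partial_j^aX)^\dagger\partial_j^bX,\qquad Q_s(X)=\sum_{\alpha\neq0}s^{2|\alpha|}|\partial^\alpha X|^2.$$

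We abbreviate $Q=Q_2$. Note that $Q(X)\succeq4|\nabla X|^2$.

## 2 All-Order Gradient Intertwining

Let $v_1,v_2,v_3$ be vectors in a Hilbert space on which one qubit acts. Write $\|v\|^2=\sum_d\|v_d\|^2$ and $\sigma\cdot v=\sum_d\sigma^dv_d$, so that $\|\sigma\cdot v\|^2\le3\|v\|^2$. Anticommutation gives

$$\sum_{b,d}\langle\sigma^dv_b,\sigma^bv_d\rangle=2\|v\|^2-\|\sigma\cdot v\|^2.$$

Expanding squares, we obtain

$$\sum_b\Big\|\sum_{c,d}\epsilon_{bdc}\sigma^cv_d\Big\|^2=\|v\|^2+\|\sigma\cdot v\|^2,\qquad \sum_{b,d}\|\sigma^dv_b+\sigma^bv_d\|^2\le10\|v\|^2. \tag{6}$$

Attach to each qubit an auxiliary space $\mathbb C^4$ with basis $e_0,\dots,e_3$ and matrix units $E_{cd}$. Summation indices $b,c,d$ always range over $\{1,2,3\}$. Put

$$N_j=\sum_d(E_{dd})_j,\qquad N=\sum_jN_j,\qquad R=\sum_{j,c,d}(R_j)_{cd}(E_{cd})_j\succeq\kappa N.$$

Collect all derivatives of $X$ into the column

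$$\iota X:=\sum_\alpha s^{|\alpha|}\,\partial^\alpha X\otimes e_\alpha .$$

This is an operator from $(\mathbb C^2)^{\otimes n}$ to $(\mathbb C^2\otimes\mathbb C^4)^{\otimes n}$. Superoperators act on columns entry by entry.

**Lemma 2.1** (Intertwining). *Let $s\in\{2,3\}$. There is an operator $G=G_0+G_1$ on $(\mathbb C^2\otimes\mathbb C^4)^{\otimes n}$ such that*

$$\iota(LX)=L(\iota X)+G\,\iota X\qquad\text{for all }X, \tag{7}$$

*with the following properties.*

(a) *$G_0$ commutes with $N$, vanishes on $\ker N$, and satisfies $G_0+G_0^\dagger=-2R$.*

(b) *$G_1$ changes the eigenvalue of $N$ by at most one, and*

$$|\langle u,G_1v\rangle|\le\Lambda\,\|N^{1/2}u\|\,\|N^{1/2}v\|\qquad\text{for all }u,v. \tag{8}$$

*Proof.* First take one qubit. For $X=x_0+\sum_dx_d\sigma^d$, we have $\iota X=X\otimes e_0+s\sum_dx_d\,1\otimes e_d$. Define

$$k^b=\frac is\sum_{c,d}\epsilon_{bdc}\,\sigma^c\otimes E_{0d},\qquad S^b=i\sum_{c,d}\epsilon_{bdc}\,1\otimes E_{cd},$$

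$$W^b=s\,1\otimes E_{b0}-\sum_d\sigma^d\otimes E_{bd}-\sigma^b\otimes N.$$

We have $K^bX=i\sum_{c,d}\epsilon_{bdc}x_d\sigma^c$ and $M^bX=x_0\sigma^b+x_b$. Together with $x_01=X-\sum_dx_d\sigma^d$, these give

$$\begin{aligned}K^b(\iota X)&=k^b\iota X,&\iota(K^bX)&=(k^b+S^b)\iota X,\\ M^b(\iota X)&=(\sigma^b-k^b)\iota X,\qquad&\iota(M^bX)&=(\sigma^b-k^b+W^b)\iota X.\end{aligned} \tag{9}$$

Since $L_j1=0$, we also have $\iota(L_jX)-L_j(\iota X)=\sum_{c,d}(A_j)_{cd}E_{cd}\,\iota X$.

On $n$ qubits, $\iota$ is the tensor power of the one-qubit map. We may therefore apply (9) separately to the two qubits in each term of (4). Subtracting $L(\iota X)$ from $\iota(LX)$ and using the symmetry of $B$ gives (7) with

$$G_0=\sum_{j,c,d}(A_j)_{cd}(E_{cd})_j+2i\sum_{p,q}T_{pq}S_p\sigma_q,$$

$$G_1=2i\sum_{p,q}T_{pq}\big(W_q(k_p+S_p)-S_pk_q\big)-2\sum_{p,q}B_{pq}\big(S_pS_q+2S_pk_q\big).$$

Each $S_p\sigma_q$ occurring here is Hermitian, commutes with $N$, and vanishes on $\ker N$. This proves (a).

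The operator $k_p$ lowers $N$ by one, and $W_q$ raises it by zero or one. This proves the first assertion of (b). On one site, (6) and $\sum_b(S^b)^2=2N$ give

$$\sum_b|k^b|^2\preceq\frac4{s^2}N,\qquad \sum_b|k^b+S^b|^2\preceq\Big(2+\frac4{s^2}\Big)N,\qquad \sum_b|(W^b)^\dagger|^2\preceq(s^2+10)N.$$

The second bound uses the orthogonality of the ranges of $k^b$ and $S^b$. The third uses

$$(W^b)^\dagger v=s\,v_b\otimes e_0-\sum_d(\sigma^dv_b+\sigma^bv_d)\otimes e_d.$$

For any families of Hilbert-space vectors,

$$\Big|\sum_{p,q}T_{pq}\langle x_p,y_q\rangle\Big|\le\|T\|_{\rm op}\Big(\sum_p\|x_p\|^2\Big)^{1/2}\Big(\sum_q\|y_q\|^2\Big)^{1/2},$$

and likewise for $T^\top$ and $B$. In each term of $\langle u,G_1v\rangle$, move the left factor onto $u$ and apply this inequality. We obtain (8) with the constant

$$2\Big(\sqrt{(s^2+10)(2+4/s^2)}+\frac{2\sqrt2}{s}\Big)\|T\|_{\rm op}+\Big(4+\frac{8\sqrt2}{s}\Big)\|B\|_{\rm op}.$$

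For both $s=2$ and $s=3$, the two coefficients are below 16 and 10 respectively. □

**Lemma 2.2** (Gradient Comparisons). *For every operator $X$:*

(a) $|\nabla X|^2\preceq\sum_p|K_pX|^2\preceq4|\nabla X|^2$.

(b) *If $\delta>0$, then $\Gamma(X)\preceq5|\nabla X|_R^2$. If $C\succeq\gamma I$ with $\gamma\ge0$, then $\Gamma(X)\succeq2\gamma|\nabla X|^2$.*

(c) $\|X-\tau(X)\|^2\le3n\,\big\||\nabla X|^2\big\|\le n\|Q(X)\|$.

(d) *If $X$ is Hermitian and $\rho$ is a product state, then $\operatorname{Var}_\rho X\le3\rho(|\nabla X|^2)$.*

*Proof.* (a) Apply (6) to $v_d=(\partial_j^dX)\psi$ for an arbitrary vector $\psi$, and sum over $j$.

(b) The lower bound follows from (5) and (a). For the upper bound, note that $c_j\preceq2\operatorname{Re}c_j$, and rotate the axes so that $\operatorname{Re}c_j$ is diagonal. Since $|K_j^bX|^2\preceq2\sum_{d\ne b}|\partial_j^dX|^2$, the diagonal blocks contribute at most $4|\nabla X|_R^2$ to (5). The matrix $\operatorname{Im}C^\circ$ is the antisymmetric part of $T$, so

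$$\|C^\circ\|_{\rm op}\le\|B\|_{\rm op}+\|T\|_{\rm op}<\kappa/10.$$

By (a), the remaining blocks contribute at most $8\|C^\circ\|_{\rm op}|\nabla X|^2\preceq|\nabla X|_R^2$.

(c) Let $\mathcal D_u$ be the depolarizing semigroup, which multiplies a Pauli word of weight $k$ by $e^{-ku}$. Then

$$X-\tau(X)=\int_0^\infty e^{-u}\sum_p\sigma_p\,\mathcal D_u(\partial_pX)\,du.$$

Apply Cauchy–Schwarz and the Kadison–Schwarz inequality $|\mathcal D_uZ|^2\preceq\mathcal D_u|Z|^2$.

(d) The partial expectations $\mathbb E_j$ in the factors of $\rho$ are commuting orthogonal projections for the form $\rho(X^\dagger X')$. Hence $\operatorname{Var}_\rho X\le\sum_j\rho(|X-\mathbb E_jX|^2)$. Replacing $\mathbb E_jX$ by the coefficient $X_0$ at site $j$ can only increase the $j$-th term. That term is therefore at most $3\sum_a\rho(|\partial_j^aX|^2)$. □

## 3 Operator-Norm Gap Floor and Rapid Mixing

**Theorem 3.1** (Gap Floor and Rapid Mixing). *Assume $\delta>0$, and let $h$ be arbitrary.*

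(a) ***Gradient contraction.*** *For $s\in\{2,3\}$, every $X$ and every $t\ge0$,*

$$Q_s(P_tX)\preceq e^{-2\delta t}P_tQ_s(X). \tag{10}$$

(b) ***Loss of memory.*** *For any two initial states $\rho,\rho'$,*

$$\tfrac12\|\rho_t-\rho_t'\|_1\le\exp\Big(\tfrac12\ln^2(26n)-\delta t\Big),\qquad \|m_t-m_t'\|_2\le2\sqrt{3n}\,e^{-\delta t}. \tag{11}$$

(c) ***Gap.*** *Zero is a simple eigenvalue of $L$, and every other eigenvalue has real part at most $-\delta$. In particular, there is a unique steady state $\rho_\infty$.*

*Parts* (a) *and* (b) *also hold for piecewise continuous time-dependent $J,h,C$, provided that $R_j\succeq\kappa I_3$ and $\Lambda\le\kappa-\delta$ at all times.*

*Proof.* (a) We use the semigroup interpolation of Bakry and Émery [15]; see [16] for intertwining arguments under quantum detailed balance. Fix $t$ and let $X_u=P_{t-u}X$ for $0\le u\le t$. Let $Y=Y(u)$ be $\iota X_u$ with its $\alpha=0$ entry removed, and put

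$$\Phi(u)=P_u(Y^\dagger Y)=P_uQ_s(X_u).$$

By Lemma 2.1, both $G$ and $G^\dagger$ vanish on $\ker N$. Thus (7) gives $Y'=-LY-GY$. Writing $\Gamma(Y)$ for the sum of $\Gamma$ over the entries of $Y$, we find

$$\Phi'(u)=P_u\big(2\Gamma(Y)-Y^\dagger(G+G^\dagger)Y\big). \tag{12}$$

The same lemma gives $-(G+G^\dagger)\succeq2(R-\Lambda N)$. Therefore

$$\Phi'(u)\succeq\frac{2\delta}{\kappa}P_u(Y^\dagger RY)\succeq2\delta P_u(Y^\dagger NY)\succeq2\delta\,\Phi(u). \tag{13}$$

Integration proves (10).

(b) For a general observable, $Q(X)$ can be exponentially large in $n$. We separate low and high orders of differentiation, in the manner of Nash's argument [17]. Take $s=2$ and $\|X\|\le1$, and put $\beta=13n$. All derivatives of $X_u$ have norm at most one. For every integer $k\ge0$, it follows that

$$\sum_{1\le|\alpha|\le k}4^{|\alpha|}|\partial^\alpha X_u|^2\preceq\sum_{l\le k}\binom nl12^l\le\beta^k.$$

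Hence $Y^\dagger NY\succeq(k+1)(Y^\dagger Y-\beta^k)$, and (13) gives

$$\Phi'\succeq2\delta(k+1)(\Phi-\beta^k).$$

Consequently, for $r\le u$,

$$\Phi(u)\preceq2\beta^{k+1}\quad\Longrightarrow\quad\Phi(u-r)\preceq2\beta^k,\qquad\text{where }r=\frac{\ln(2\beta)}{2\delta(k+1)}.$$

Start from $\Phi(t)\preceq\beta^n$ and apply this for $k=n-1,\dots,0$. The total time used is

$$t_0=\frac{\ln(26n)}{2\delta}\sum_{l=1}^n\frac1l\le\frac{(1+\ln n)\ln(26n)}{2\delta}.$$

Using (13) on the remaining interval, we obtain $Q(P_tX)\preceq2e^{-2\delta(t-t_0)}$ for $t\ge t_0$. Duality and Lemma 2.2(c) now yield

$$\tfrac12\|\rho_t-\rho_t'\|_1\le\sup_{\|X\|\le1}\|P_tX-\tau(P_tX)\|\le\sqrt{2n}\,e^{-\delta(t-t_0)}. \tag{14}$$

For $t<t_0$, the resulting bound on the trace distance is trivial. Since $\ln(2n)+2\delta t_0\le\ln^2(26n)$, the first inequality in (11) follows.

For $F=\sum_pw_p\sigma_p$ with $w$ real, we have $Q(F)=4\|w\|_2^2$. Thus (10) gives

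$$|\nabla P_tF|^2\preceq e^{-2\delta t}\|w\|_2^2. \tag{15}$$

Applying Lemma 2.2(c) and maximizing over unit $w$ proves the second inequality.

(c) The function $\|Q(X)\|^{1/2}$ is a norm on operators modulo scalars. By (10), the induced semigroup has norm at most $e^{-\delta t}$, which proves the claim.

For time-dependent coefficients, define $P_u$ by $P_u'=P_uL(u)$ and $P_0=\mathrm{id}$. Define $X_u$ by $X_u'=-L(u)X_u$ and $X_t=X$. The proofs of (a) and (b) use only these equations, positivity of $P_u$, and $\|X_u\|\le\|X\|$, so they apply unchanged. □

## 4 Concentration, Mean-Field Accuracy, and Stability

Let $\ell_j$ be the affine vector field by which $L_j$ alone moves a Bloch vector. The mean-field equation of (1) is

$$\dot x_j=\ell_j(x_j)+2(Tx)_j\times x_j,\qquad x_j\in\mathbb R^3. \tag{16}$$

**Theorem 4.1** (Covariance Ceiling, Mean-Field Error, and Lipschitz Law). *Assume $\delta>0$.*

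(a) ***Concentration.*** *Let $\omega=\rho_\infty$, or let $\omega=\rho_t$ for a product initial state. For $F=\sum_pw_p\sigma_p$ with $w\in\mathbb R^{3n}$,*

$$\operatorname{Var}_\omega F\le\frac{5\kappa}{\delta}\|w\|_2^2. \tag{17}$$

*If $\|w\|_2^2\le\delta/(9\kappa)$, then*

$$\ln\omega\big(e^{F-\omega(F)}\big)\le\frac{6\kappa}{\delta}\|w\|_2^2. \tag{18}$$

*In particular, for unit $w$, a measurement of $F$ exceeds its mean by $r$ with probability at most $2\exp(-\frac r3\sqrt{\delta/\kappa})$.*

(b) ***Mean-field error.*** *For a product initial state, the solution of (16) with $x(0)=m_0$ satisfies*

$$\sup_{t\ge0}\|m_t-x(t)\|_2\le\frac{11\,\|T\|_{\rm F}}{\sqrt{\kappa\delta}}.$$

(c) ***Lipschitz law.*** *Perturb the Hamiltonian in (1) by $(\Delta J,\Delta h)$, of any size. Let $\tilde m_t$ be the perturbed magnetization from the same, arbitrary, initial state. Then*

$$\sup_{t\ge0}\|\tilde m_t-m_t\|_2\le\frac4\delta\Big(\|\Delta h\|_2+\sqrt{3n}\,\|\Delta J\|_{\rm op}\Big).$$

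*Proof.* (a) Let $X$ be Hermitian, and use the notation of (13) with $s=2$. Lemma 2.2(b) gives $\Gamma(X_u)\preceq\frac54Y^\dagger RY$. Hence

$$P_t(X^2)-(P_tX)^2=2\int_0^tP_u\Gamma(X_u)\,du\preceq\frac{5\kappa}{4\delta}\big(P_tQ(X)-Q(P_tX)\big). \tag{19}$$

Evaluate this in a product state $\rho$ and add $\operatorname{Var}_\rho(P_tX)\le\rho(Q(P_tX))$, which follows from Lemma 2.2(d). We get

$$\operatorname{Var}_\omega X\le\frac{5\kappa}{4\delta}\,\omega(Q(X)) \tag{20}$$

for $\omega=\rho_t$, and for $\omega=\rho_\infty$ by letting $t\to\infty$. The choice $X=F$ proves (17).

For (18) we use the Aida–Stroock iteration [18]. Put $a_j=\|w_j\|_2\le1/3$. Since $e^{F/2}$ is a tensor product,

$$e^F+Q(e^{F/2})=\bigotimes_j\big(e^{w_j\cdot\sigma_j}+4\sinh^2(a_j/2)\big)\preceq e^F\prod_j\big(1+(e^{a_j}-1)^2\big)\preceq\big(1+\tfrac85\|w\|_2^2\big)e^F.$$

The last step uses $e^{a_j}-1\le1.2a_j$ and $\|w\|_2\le1/3$. Let $\Psi(w)$ be the left side of (18). Applying (20) to $e^{F/2}$ gives

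$$\Psi(w)\le2\Psi(w/2)-\ln\Big(1-\frac{2\kappa}\delta\|w\|_2^2\Big)\le2\Psi(w/2)+\frac{3\kappa}\delta\|w\|_2^2.$$

Iterating and using $2^k\Psi(2^{-k}w)\to0$ proves (18). Markov's inequality gives the tail bound.

(b) Put $\varphi_p=\sum_qT_{pq}\sigma_q$. By (4), $L\sigma_j=L_j\sigma_j+2\varphi_j\times\sigma_j$. Thus $m_t$ solves (16) up to the error

$$\eta_j^c=2\sum_{b,d}\epsilon_{cbd}\operatorname{Cov}_{\rho_t}(\varphi_j^b,\sigma_j^d).$$

Cauchy–Schwarz and (17) give

$$\|\eta\|_2^2\le16\sum_p\operatorname{Var}_{\rho_t}\varphi_p\le\frac{80\kappa}{\delta}\|T\|_{\rm F}^2.$$

For $z=m-x$, the difference of the cross products is $(Tz)_j\times m_j+(Tx)_j\times z_j$. The second term is orthogonal to $z_j$, and $\|m_j\|_2\le1$. Therefore

$$\tfrac12\tfrac d{dt}\|z\|_2^2\le-(\kappa-2\|T\|_{\rm op})\|z\|_2^2+\|\eta\|_2\|z\|_2.$$

The claim follows because $\kappa-2\|T\|_{\rm op}\ge7\kappa/8$ and $\frac87\sqrt{80}<11$.

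(c) For Hermitian $X$, the Hamiltonian perturbation $\Delta H$ satisfies

$$[\Delta H,X]=2\sum_p\Delta h_pK_pX+\sum_{p,q}\Delta J_{pq}\{\sigma_q,K_pX\}.$$

Each $K_pX$ is anti-Hermitian. By Cauchy–Schwarz and Lemma 2.2(a),

$$\|[\Delta H,X]\|\le4\big(\|\Delta h\|_2+\sqrt{3n}\|\Delta J\|_{\rm op}\big)\big\||\nabla X|^2\big\|^{1/2}.$$

Insert this and (15) into Duhamel's formula

$$\tilde\rho_t(F)-\rho_t(F)=\int_0^t\tilde\rho_u\big(i[\Delta H,P_{t-u}F]\big)\,du,$$

and maximize over unit $w$. □

## 5 Logarithmic Mixing and Cutoff for Nondegenerate Noise

Define

$$d(t)=\max_\rho\tfrac12\|\rho_t-\rho_\infty\|_1,\qquad t_{\rm mix}(\varepsilon)=\min\{t\ge0:d(t)\le\varepsilon\}.$$

The maximum includes entangled states. Pedrotti and Salez [19] proved that a Poincaré inequality valid at all times bounds the mixing window of a classical chain. Part (b) below is a quantum version of their principle. Entangled pure states need not satisfy a dimension-free Poincaré inequality, so we choose the initial state to be an eigenvector of the evolved observable.

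**Theorem 5.1** (Logarithmic Mixing and Bounded Window). *Assume that $C\succeq\gamma I$ with $\gamma>0$, and that*

$$\delta_1:=\kappa-\Lambda-\frac{\Lambda^2}{2\gamma}>0.$$

(a) ***Logarithmic mixing.*** *We have $|\nabla P_tX|^2\preceq e^{-2\delta_1t}P_t|\nabla X|^2$ and $d(t)\le3n\,e^{-\delta_1t}$.*

(b) ***Bounded window.*** *For $0<\varepsilon<1/2$,*

$$t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)\le\frac{4\kappa}{\gamma\delta_1}\ln\frac1\varepsilon.$$

(c) ***Cutoff.*** *If also $R_j\preceq\bar\kappa I_3$ for all $j$, then*

$$d(t)\ge1-\frac{7\kappa}{\delta n}\exp\big(5e^{9\bar\kappa t}\big). \tag{21}$$

*Hence $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)\to1$ along every sequence of systems with $n\to\infty$, with $\kappa,\bar\kappa,\gamma$ fixed, and with $\delta_1$ bounded away from zero.*

*Proof.* (a) Take $s=2$, and let $Y_k$ be the part of $\iota X_u$ with $|\alpha|=k$. Lemma 2.2(b) gives

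$$\Gamma(Y_1)\succeq8\gamma\sum_{p,q}|\partial_q\partial_pX_u|^2=\gamma\,Y_2^\dagger Y_2.$$

By Lemma 2.1, only $Y_1$ and $Y_2$ enter the equation for $Y_1'$. For any vector $\psi$, inequality (8) gives

$$|\langle Y_1\psi,G_1Y_2\psi\rangle|\le\sqrt2\Lambda\|Y_1\psi\|\|Y_2\psi\|\le\gamma\|Y_2\psi\|^2+\frac{\Lambda^2}{2\gamma}\|Y_1\psi\|^2.$$

Repeat the computation (12) for $Y_1$. The term $\Gamma(Y_1)$ absorbs the contribution of $Y_2$, leaving

$$\frac d{du}P_u|\nabla X_u|^2\succeq\frac{2\delta_1}\kappa P_u|\nabla X_u|_R^2\succeq2\delta_1P_u|\nabla X_u|^2. \tag{22}$$

This proves the gradient bound. If $\|X\|\le1$, then $|\nabla X|^2\preceq3n$. Lemma 2.2(c) and the first inequality in (14) give the bound on $d(t)$.

(b) Arguing as in (19), with (22) and both parts of Lemma 2.2(b), we obtain for Hermitian $X$

$$P_t(X^2)-(P_tX)^2\preceq\frac{5\kappa}{\delta_1}P_t|\nabla X|^2\preceq\frac1{\gamma_*}P_t\Gamma(X),\qquad\gamma_*:=\frac{2\gamma\delta_1}{5\kappa}. \tag{23}$$

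Letting $t\to\infty$ gives $\gamma_*\operatorname{Var}_{\rho_\infty}X\le\rho_\infty(\Gamma(X))$.

We also have, for every initial state,

$$\operatorname{Var}_{\rho_t}X+\operatorname{Var}_{\rho_\infty}X\ge\tfrac12\,(1-d(t))\,\big(\rho_t(X)-\rho_\infty(X)\big)^2. \tag{24}$$

Indeed, the two distributions of a measurement of $X$ share mass at least $1-d(t)$. If their means are $a$ and $b$, integrate $(x-a)^2+(x-b)^2\ge(a-b)^2/2$ over this shared part.

Fix $t'>t$. By duality, $d(t')=\max_{0\preceq X\preceq1}\|P_{t'}X-\rho_\infty(X)\|$. Choose a maximizer $X$ and an eigenstate $\rho$ of $P_{t'}X$ attaining the norm. Put $X_u=P_{t'-u}X$ and

$$V(u)=\operatorname{Var}_{\rho_u}X_u+\operatorname{Var}_{\rho_\infty}X_u.$$

The operator $P_uX_u=P_{t'}X$ has zero variance in $\rho$. Hence

$$\operatorname{Var}_{\rho_u}X_u=\rho\big(P_u(X_u^2)-(P_uX_u)^2\big),$$

and (23) gives

$$V'(u)=2\rho_u(\Gamma(X_u))+2\rho_\infty(\Gamma(X_u))\ge2\gamma_*V(u).$$

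Since $V(t')\le1/2$, applying (24) to $X_t$ yields

$$(1-d(t))\,d(t')^2\le e^{-2\gamma_*(t'-t)}.$$

Take $t=t_{\rm mix}(1-\varepsilon)$ and $t'-t=\frac3{2\gamma_*}\ln\frac1\varepsilon$. Then $d(t')\le\varepsilon$, which proves (b).

(c) We show that each spin retains some memory at every fixed time. Fix $p$, take $X=\sigma_p$ and $s=2$, and put $E(u)=\tau(\Phi(u))$. Then $E(t)=4$. Lemma 2.2(b), applied to each entry of $Y$, gives $\Gamma(Y)\preceq\frac54\bar\kappa\,Y^\dagger NY$. By (12),

$$E'(u)\le7\bar\kappa\,\tau\big(P_u(Y^\dagger NY)\big).$$

In particular, $E'\le7\bar\kappa nE$, so $E>0$ on $[0,t]$.

By (10) with $s=3$, we have $Q_3(X_u)\preceq9$. Apply Jensen's inequality to the function $(9/4)^{|\alpha|}$ with probability weights $4^{|\alpha|}\tau(P_u|\partial^\alpha X_u|^2)/E(u)$, $\alpha\ne0$. This gives

$$\frac{E'}E\le7\bar\kappa\,\frac{\ln(9/E)}{\ln(9/4)}\le9\bar\kappa\ln\frac9E.$$

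Integrating, we find $E(0)\ge9\zeta$, where $\zeta=\exp(-e^{9\bar\kappa t})$.

Let $a_k$ be the sum of the squared coefficients of $P_t\sigma_p$ on Pauli words of weight $k\ge1$. Then $\tau(Q_s(P_t\sigma_p))=\sum_ka_k((1+s^2)^k-1)$. The cases $s=2$ and $s=3$ give

$$\sum_k5^ka_k\ge9\zeta,\qquad \sum_k10^ka_k\le10.$$

Since $5^5\le10^4/3$, Hölder's inequality implies

$$\sum_k3^{-k}a_k\ge(9\zeta)^5/10^4\ge\zeta^5.$$

The left side is the variance of $\rho(P_t\sigma_p)$ when $\rho$ is a product of independent uniformly random pure states. Summing over $p$, we find a product state with $\|m_t-m_\infty\|_2^2\ge3n\zeta^5$. Apply (24) and (17) to the linear observable in the direction of $m_t-m_\infty$. This proves (21).

By (21), $t_{\rm mix}(1-\varepsilon)\to\infty$ along the stated sequences. Cutoff now follows from (b). □

## 6 Explicit Benchmarks

**Quantum Sherrington–Kirkpatrick model.** Let

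$$H=\frac g{\sqrt n}\sum_{j<l}\xi_{jl}\,\sigma_j^1\sigma_l^1+\sum_ph_p\sigma_p,$$

where $g>0$ and the $\xi_{jl}$ are independent standard Gaussians. Let each qubit decay independently at rate $\nu$. The absolute row sums of $J$ are of order $g\sqrt n$, while $\|J\|_{\rm op}\to2g$ in probability. If $g<\nu/64$, Theorems 3.1 and 4.1 therefore hold with probability tending to one, simultaneously for all fields.

Adding absorption and pure dephasing at fixed positive rates makes $C$ uniformly positive definite. Theorem 5.1 then gives cutoff for all $g$ below a positive constant independent of $n$.

**Entangled steady states.** Take two decaying qubits with $H=g\sigma_1^1\sigma_2^1$. First-order perturbation of the steady state $|00\rangle\langle00|$ gives a nonzero coherence of order $g$ between $|00\rangle$ and $|11\rangle$. The populations of $|01\rangle$ and $|10\rangle$ are $O(g^2)$. The partial transpose thus has a negative eigenvalue for all small $g\ne0$. So the steady states covered by Theorem 3.1 need not be mixtures of product states, as the measures in [1, 3] are.

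**A limit on the constant.** The next example uses the instability of the dissipative XYZ model [20] and a Grönwall argument of the type used in [21].

**Proposition 6.1** (Failure above $\kappa/2$). *Let each qubit decay independently at rate $2\kappa$, let $h=0$, and let every off-diagonal block of $J$ equal $\frac gn\operatorname{diag}(1,-1,0)$, so that $\|J\|_{\rm op}<g$. If $g>\kappa/2$, there is no function $f(t)\to0$, independent of $n$, such that $\|m_t-m_t'\|_2\le\sqrt n\,f(t)$ for all initial states.*

*Proof.* Put $\mu^a=n^{-1}\sum_j\sigma_j^a$. In operator norm, $[\mu^a,\mu^b]=O(1/n)$, $\Gamma(\mu^a)=O(1/n)$, and $L\mu=v(\mu)+O(1/n)$, where

$$v(x,y,z)=\big(-2gyz-\kappa x,\ -2gxz-\kappa y,\ 4gxy+2\kappa(1-z)\big).$$

Set $z_*=\kappa/(2g)$ and $a_*=\sqrt{z_*(1-z_*)}>0$. The points $r_\pm=(\pm a_*,\mp a_*,z_*)$ lie in the Bloch ball and are zeros of $v$.

For either point $r$, put $Z=\sum_a(\mu^a-r^a)^2$. Up to $O(1/n)$, each $v_a(\mu)$ is a sum of bounded operators times factors $\mu^b-r^b$. Hence $LZ\preceq cZ+c/n$, with $c$ independent of $n$. Starting from the product state with Bloch vector $r$, Grönwall's inequality gives $\rho_t(Z)\le4e^{ct}/n$. For the two choices $r_\pm$, we conclude that

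$$n^{-1/2}\|m_t-m_t'\|_2\longrightarrow2\sqrt2\,a_*$$

at every fixed $t$. □

Thus the coefficient 16 in (3) cannot be replaced in Theorem 3.1 by any number smaller than 2.

## 7 Discussion and Open Directions

For the generators (1), a small operator norm of the signed couplings forces rapid relaxation, even at zero temperature and under arbitrarily strong single-qubit control. Three questions remain.

1. **The sharp constant.** The best coefficient of $\|J\|_{\rm op}$ lies between 2 and 16. Is $\Delta_\lambda(J)<\kappa$ sufficient for independent noise? This would match both Proposition 6.1 and the form of the classical condition.

2. **Degenerate noise and Gaussian tails.** For pure spontaneous emission we prove mixing in time $O(\ln^2n)$. Logarithmic mixing and cutoff remain open in that case. We also do not know whether (18) extends to all $w$, as its classical counterpart in [1] does.

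3. **Many-body terms and Gibbs samplers.** Lemma 2.1 uses the two-body form (4). An extension to $p$-spin Hamiltonians or nonlinear jump operators would be a step toward a spectral condition for noncommuting Gibbs samplers, which our theorems do not cover.
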